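# Estimating a Binomial Parameter: A Short Proof of When Robust Bayes Is Real Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A family of priors for a Binomial parameter produces an interval of Bayes estimates at each observation. Zen and DasGupta asked whether the midpoints of these intervals form the Bayes rule of one fixed prior, and answered the question for five families. We give short elementary proofs of all their theorems, using no characterization of Bayes or admissible rules.

Their hardest result concerns symmetric unimodal contaminations with $n\le4$. We obtain it from one linear identity and a comparison of signs. The argument also shows that the prior can be chosen inside the given family.

## 1. Introduction

**1.1 The Basic Problem.** An estimate selected from a range of Bayes estimates may be justified by a different prior at every observation. The problem is to find one prior that justifies it at all observations.

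Zen and DasGupta (1991), cited below as ZD, studied this for the Binomial distribution. The closest later work known to us is Ríos Insua, Ruggeri and Vidakovic (1995) and its extension by Jafari Jozani and Jafari Tabrizi (2013). For a convex family they reach the selected estimate by mixing two priors, with a weight that in general depends on the observation. Our argument in Section 2.3 is a two dimensional version of that idea.

**1.2 The Selection Criterion.** Let $\delta_G(x)$ be the posterior mean under the prior $G$. With squared error loss, an action $a$ has posterior regret $(a-\delta_G(x))^2$. The largest regret over a family $\Gamma$ is therefore minimized by

$$\delta_M(x)=\tfrac12\Big(\inf_{G\in\Gamma}\delta_G(x)+\sup_{G\in\Gamma}\delta_G(x)\Big).$$

Priors under which $x$ has probability zero are ignored at that $x$.

**1.3 The Specific Problem.** Let $X\sim\mathrm{Bin}(n,\theta)$, $0\le\theta\le1$. The families of ZD are the following, with symmetry understood about $\frac12$.

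- $\Gamma_1$: the priors $Be(\alpha,\alpha)$ with $0<\alpha_1\le\alpha\le\alpha_2$.
- $\Gamma_2$: the symmetric unimodal priors.
- $\Gamma_3$: the priors $(1-\varepsilon)\pi_0+\varepsilon q$ with $q\in\Gamma_2$, for fixed $\pi_0\in\Gamma_2$ and $0<\varepsilon\le1$.
- $\Gamma_4$: the symmetric priors.
- $\Gamma_5$: the priors $Be(\alpha,\beta)$ with $(\alpha,\beta)$ in the triangle with vertices $(1,1)$ and $\big(\frac\gamma2\pm b(\gamma-2),\ \frac\gamma2\mp b(\gamma-2)\big)$, for fixed $\gamma\ge2$ and $0<b<\frac12$.

**1.4 Discussion on the Families of Priors.** We center everything by writing $t=2\theta-1$, $d=2\delta-1$ and $k=2x-n$. Put

$$L_x(t)=(1+t)^x(1-t)^{n-x},\qquad N_x(G)=\int tL_x\,dG,\qquad D_x(G)=\int L_x\,dG.$$

Then $d_G(x)=N_x(G)/D_x(G)$. In particular, $Be(\alpha,\beta)$ gives

$$d_G(x)=\frac{k+\alpha-\beta}{n+\alpha+\beta}.\tag{1.1}$$

Each family is invariant under $t\mapsto-t$, so $d_M(n-x)=-d_M(x)$. The Bayes rule of a symmetric prior has the same symmetry. *It is therefore enough to compute and match these rules at $x>n/2$.*

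We use three standard facts.

(a) The Bayes estimate under a mixture is a weighted average of the estimates under its components. The weights are proportional to the mixing weights times $D_x$. This holds because $N_x$ and $D_x$ are linear.

(b) Let $U_c$ be the uniform distribution of $t$ on $[-\sqrt c,\sqrt c]$, with $U_0$ the point mass at $0$. Then $\Gamma_2$ is the set of mixtures of the $U_c$, $0\le c\le1$ (Khintchine (1938)).

(c) If $G$ is not concentrated on $t=\pm1$, its Bayes rule is admissible. Indeed, every $x$ then has positive probability, so the Bayes risk has a unique minimizer, and a dominating rule would be a second one.

**1.5 Description of Results.** The main result of ZD consists of seven theorems on these five families. All seven are proved in Section 2, including the formulas for $\delta_M$.

The main simplification is for $\Gamma_3$. ZD treat $n=2,3,4$ separately and appeal to characterizations of admissible and Bayes rules, such as those of Johnson (1971) and Skibinsky and Rukhin (1989). Their report omits a long verification for $n=3$ and the whole proof for $n=4$. We give one complete argument that produces the prior directly.

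For $\Gamma_2$, one integration replaces their two monotonicity lemmas. For $\Gamma_4$, an explicit improvement of the rule replaces a Hankel matrix criterion. For $\Gamma_5$, whose theorem they state without proof, we add two atoms to a Beta prior.

Several devices are borrowed. The reduction to uniform priors follows Sivaganesan and Berger (1989) and ZD. Studying a ratio $N/D$ through $N-\lambda D$ is the linearization of Dinkelbach (1967) and Lavine (1991). The derivative in Section 2.2 is the one behind the linear posterior means of Diaconis and Ylvisaker (1979). Improving a rule by a small perturbation is standard; Benko et al. (2016) do so for the Binomial with absolute error loss.

## 2. Main Results

### 2.1 The Family $\Gamma_1$

**Theorem 2.1.1.** *For $\Gamma_1$ and every $n$,*

$$\delta_M(x)=\frac{x+\alpha^*}{n+2\alpha^*},\qquad \alpha^*=\frac{n(\alpha_1+\alpha_2)+4\alpha_1\alpha_2}{2(n+\alpha_1+\alpha_2)}.$$

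*This rule is Bayes for $Be(\alpha^*,\alpha^*)\in\Gamma_1$ and is admissible.*

**Proof.** By (1.1), $d_M(x)$ is the average of $k/(n+2\alpha_1)$ and $k/(n+2\alpha_2)$. The harmonic mean of the two denominators is $n+2\alpha^*$. Now apply (c). ∎

### 2.2 The Family $\Gamma_2$

**Theorem 2.2.1.** *For $\Gamma_2$ and every $n$,*

$$\delta_M(x)=\frac{x+\frac n2+2}{2n+4}.$$

*This rule is Bayes for $Be(\frac n2+2,\frac n2+2)\in\Gamma_2$ and is admissible.*

**Proof.** Let $x>n/2$. Since $L_x(t)=(1-t^2)^{n-x}(1+t)^k$, we have $L_x(r)\ge L_x(-r)$ for $0\le r\le1$. Thus $N_x(G)\ge0$ for every symmetric $G$.

The derivative of $(1-t^2)L_x(t)$ is $(k-(n+2)t)L_x(t)$, so also

$$\int_{-r}^r\big(k-(n+2)t\big)L_x(t)\,dt=(1-r^2)\big(L_x(r)-L_x(-r)\big)\ge0.$$

Consequently

$$0\le d_G(x)\le\frac{k}{n+2}\tag{2.1}$$

for each $G=U_c$, and by (a) and (b) for each $G\in\Gamma_2$. The two bounds are attained by $U_0$ and $U_1$. Hence $d_M(x)=k/(2n+4)$, and (1.1) and (c) finish the proof. ∎

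### 2.3 The Family $\Gamma_3$

By (b), $\Gamma_3$ consists of the mixtures of the priors

$$G_c=(1-\varepsilon)\pi_0+\varepsilon U_c,\qquad 0\le c\le1.$$

Write $d_c$ for $d_{G_c}$. By (a), the range of Bayes estimates at $x$ is the range of the continuous function $c\mapsto d_c(x)$.

For $n\le4$, the only observations above $n/2$ are $x=n$ and, when $n\ge3$, $x=n-1$. Expanding $L_x$ expresses $N_x$ and $D_x$ through the moments $u=Et^2$ and $v=Et^4$ of a symmetric prior. For $U_c$ these moments are $c/3$ and $c^2/5$. The last column of the table records

$$\ell_\lambda(c)=N_x(U_c)-\lambda\big(D_x(U_c)-1\big).$$

| $n$ | $x$ | $N_x$ | $D_x$ | $\ell_\lambda(c)$ |
|---|---|---|---|---|
| 1 | 1 | $u$ | $1$ | $c/3$ |
| 2 | 2 | $2u$ | $1+u$ | $(2-\lambda)c/3$ |
| 3 | 3 | $3u+v$ | $1+3u$ | $(1-\lambda)c+c^2/5$ |
| 4 | 4 | $4u+4v$ | $1+6u+v$ | $(4-6\lambda)(c/3+c^2/5)+\lambda c^2$ |
| 3 | 2 | $u-v$ | $1-u$ | $(1+\lambda)c/3-c^2/5$ |
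| 4 | 3 | $2u-2v$ | $1-v$ | $2c/3-(2-\lambda)c^2/5$ |

Put $A=(1-\varepsilon)E_{\pi_0}t^2$ and $B=(1-\varepsilon)E_{\pi_0}t^4$. Then $d_c(x)$ is given explicitly as $N_x/D_x$ at $u=A+\varepsilon c/3$, $v=B+\varepsilon c^2/5$.

**Theorem 2.3.1.** *For $\Gamma_3$ with $n\le4$ and arbitrary $\pi_0$ and $\varepsilon$,*

$$d_M(n)=\tfrac12\big(d_0(n)+d_1(n)\big).$$

*If $n=3$ or $4$, then also*

$$d_M(n-1)=\tfrac12\big(d_0(n-1)+d_{c^*}(n-1)\big),\qquad c^*=\frac{3(1-A)-\sqrt{9(1-A)^2-5\varepsilon(1-B)}}{\varepsilon}.$$

*The rule $\delta_M$ is admissible, and it is Bayes for a mixture of $G_0$, $G_{1/3}$ and $G_1$, which is a member of $\Gamma_3$.*

**Proof.** While $x$ is fixed we suppress it and write $m_c=D_x(G_c)$. For $a,c\in[0,1]$,

$$m_c(d_c-d_a)=\varepsilon\big(\ell_\lambda(c)-\ell_\lambda(a)\big),\qquad\text{where }\lambda=d_a.\tag{2.2}$$

Indeed, the left side is the difference between the values of $N_x-\lambda D_x$ at $G_c$ and $G_a$, and $\pi_0$ cancels in this difference. Also, adding a common nonnegative term to a numerator and denominator moves their ratio toward $1$. Hence

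$$m_a/m_c\ \text{ lies between }\ 1\ \text{ and }\ D_x(U_a)/D_x(U_c).\tag{2.3}$$

We shall compare $d_M$ with the Bayes rules of $G_0$, $G_{1/3}$, $G_1$ and $H=\frac12(G_0+G_1)$.

*Step 1: $x=n$.* By (2.1), $0\le\lambda\le\frac23$, so $\ell_\lambda$ is increasing. By (2.2), $d_c$ is increasing too. This gives the formula for $d_M(n)$. Since $m_1\ge m_0$, fact (a) gives $d_H\ge d_M$.

Now let $n=3$ or $4$, and take $a=0$ in (2.2). As $c$ goes from $1$ to $\frac13$, the functions $c$, $\ c/3+c^2/5$ and $c^2$ are divided by $3$, $4$ and $9$. Thus $\ell_\lambda(\frac13)\le\ell_\lambda(1)/n$. By (2.3), $m_1/m_{1/3}$ is at most $\frac32$ for $n=3$ and at most $\frac{36}{19}<2$ for $n=4$. Therefore

$$\frac{d_{1/3}-d_0}{d_1-d_0}=\frac{\ell_\lambda(1/3)}{\ell_\lambda(1)}\cdot\frac{m_1}{m_{1/3}}\le\frac1n\cdot\frac n2=\frac12,$$

that is, $d_{1/3}\le d_M$.

*Step 2: $x=n-1$, with $n=3$ or $4$.* Here $\ell_\lambda$ is a concave parabola through the origin, with vertex at $5(1+\lambda)/6$ or $5/(6-3\lambda)$, respectively. By (2.1), $\lambda$ lies in $[0,\frac15]$ or $[0,\frac13]$, respectively, so the vertex lies in $[\frac56,1]$. In particular $\ell_\lambda\ge0$ on $[0,1]$, and (2.2) with $a=0$ shows that $d_0$ is the minimum of $d_c$.

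Let $c^*$ maximize $d_c$, and take $a=c^*$ in (2.2). Then $c^*$ maximizes $\ell_\lambda$ on $[0,1]$, so it is the vertex. Hence

$$\tfrac56\le c^*\le1,\qquad m_c(d_{c^*}-d_c)=\kappa(c^*-c)^2\quad\text{for a constant }\kappa>0.\tag{2.4}$$

To evaluate $c^*$, insert $\lambda=N_x/D_x$ in the formula for the vertex. For both values of $n$ this gives $6c^*(1-u)=5(1-v)$, where $u,v$ are the moments of $G_{c^*}$. Equivalently,

$$\varepsilon c^{*2}-6(1-A)c^*+5(1-B)=0.$$

Since $A\le\frac13$, the roots add up to at least $4$, so $c^*$ is the smaller one. This gives the formula for $d_M(n-1)$.

Since now $m_1\le m_0$, fact (a) gives $d_H\le\frac12(d_0+d_1)\le d_M$. Next, $1-c/3\le D_x(U_c)\le1$, so (2.3) and (2.4) yield

$$\frac{d_{c^*}-d_c}{d_{c^*}-d_0}=\Big(1-\frac c{c^*}\Big)^2\,\frac{m_0}{m_c}\le\frac{(1-c/c^*)^2}{1-c/3}.$$

The right side is at most $\frac{4/9}{8/9}=\frac12$ at $c=\frac13$, and at most $\frac{1/25}{2/3}<\frac12$ at $c=1$. Thus $d_{1/3}\ge d_M$ and $d_1\ge d_M$.

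*Step 3: mixing.* The quantity $F_x(G)=N_x(G)-d_M(x)D_x(G)$ is linear in $G$ and has the sign of $d_G(x)-d_M(x)$. We need one prior at which it vanishes for all $x>n/2$.

For $n\le2$, some mixture of $G_0$ and $G_1$ has $F_n=0$, which suffices. For $n=3,4$, Steps 1 and 2 give these signs:

| | $G_0$ | $H$ | $G_{1/3}$ | $G_1$ |
|---|---|---|---|---|
| $F_n$ | $\le0$ | $\ge0$ | $\le0$ | $\ge0$ |
| $F_{n-1}$ | $\le0$ | $\le0$ | $\ge0$ | $\ge0$ |

Some mixture of the first two priors has $F_n=0$ and $F_{n-1}\le0$. Some mixture of the last two has $F_n=0$ and $F_{n-1}\ge0$. A suitable mixture of these two mixtures has $F_n=F_{n-1}=0$. Its Bayes rule is $\delta_M$, which is admissible by (c). ∎

**Remark.** This contains Theorems 2.3.1–2.3.3 of ZD. In their notation, $\varepsilon=\alpha/(1+\alpha)$, $A=x/(3+3\alpha)$ and $B=y/(5+5\alpha)$. Their formulas for $n=3$ have two misprints: $x^2$ in $\delta_M(0)$ should be $y$, and $5-y+\alpha$ in their (2.15) should be $5-y+5\alpha$. ZD also ask whether the prior can be found within $\Gamma_3$, and verify this for $n=2$ and uniform $\pi_0$. Theorem 2.3.1 gives it for all $n\le4$ and all $\pi_0$.

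### 2.4 The Family $\Gamma_4$

**Theorem 2.4.1.** *For $\Gamma_4$, $\delta_M(x)$ equals $\frac14$, $\frac12$ or $\frac34$ according as $x<n/2$, $x=n/2$ or $x>n/2$. It is Bayes and admissible for $n\le2$, and neither for $n\ge3$.*

**Proof.** Let $x>n/2$. We saw in Section 2.2 that $d_G(x)\ge0$ for symmetric $G$, with equality at $U_0$. The upper bound $1$ is approached by placing equal masses at $t=\pm r$ and letting $r\uparrow1$, since $L_x(-r)/L_x(r)\to0$. Hence $d_M(x)=\frac12$. For $n\le2$ this is the Bayes rule of $Be(\frac n2,\frac n2)$, and (c) applies.

For $n\ge3$, put $h(0)=-1$, $h(1)=3/n$, $h(n-1)=-3/n$, $h(n)=1$, and $h=0$ elsewhere. Expanding the squared error shows that the risk of $\delta_M+\eta h$ minus the risk of $\delta_M$ is

$$-8\eta\Big[(\theta-\tfrac14)^2(1-\theta)^{n-1}+(\theta-\tfrac34)^2\theta^{n-1}\Big]+\eta^2E_\theta h(X)^2.$$

The bracket has a positive minimum on $[0,1]$, and $|h|\le1$. For small $\eta>0$ the difference is therefore negative at every $\theta$. So $\delta_M$ is neither admissible nor Bayes. ∎

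**Remark.** ZD print the threshold as $[n/2]$. For odd $n$, symmetry requires $n/2$.

### 2.5 The Family $\Gamma_5$

Put $z=k/(n+2)$ and $w=(\gamma-2)/(n+\gamma)$, so that $0\le w<1$. Write $y_+=\max(y,0)$.

**Theorem 2.5.1.** *For $\Gamma_5$, every $n$, and $x>n/2$,*

$$d_M(x)=(1-w)z+\tfrac w2(z-2b)_+.\tag{2.5}$$

*If $b\ge n/(2n+4)$, then $\delta_M$ is Bayes for $Be(\frac\gamma2,\frac\gamma2)$. If $n\le4$, it is Bayes and admissible for all $b$ and $\gamma$.*

**Proof.** The ratio (1.1) takes its extreme values at vertices of the triangle. Its values there are $z$ and $(1-w)z\pm2bw$. The smallest is $(1-w)z-2bw$ and the largest is $(1-w)z+w\max(z,2b)$, which proves (2.5). If $b\ge n/(2n+4)$, then $z\le2b$ for every $x$, and so $d_M(x)=k/(n+\gamma)$. This is the rule of $Be(\frac\gamma2,\frac\gamma2)$.

In general, (2.5) shows that $d_M(x)/z$ lies in $(0,1]$ and is nondecreasing for $x>n/2$. For $Be(a,a)$ the corresponding ratio is the constant $(n+2)/(n+2a)$. Choose $a\ge1$ so that the two rules agree at the first $x>n/2$. This settles $n\le2$.

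For $n=3,4$, the rules now agree at $n-1$, while $d_{Be(a,a)}(n)\le d_M(n)<1$. Mix $Be(a,a)$ with equal atoms at $t=\pm1$. The estimate at $n-1$ is unchanged, because $L_{n-1}(\pm1)=0$. The estimate at $n$ varies continuously and tends to $1$ as the total weight of the atoms tends to $1$. It therefore equals $d_M(n)$ at some weight less than $1$, and (c) applies. ∎

For $n=1,2,3,4$, the threshold $n/(2n+4)$ gives the values $\frac16,\frac14,\frac3{10},\frac13$ in Theorem 2.5.3 of ZD.

## 3. Risk Behavior

The proofs are now complete. We add one observation. On numerical grounds, ZD suggest that the rule for $\Gamma_5$ is admissible for all $n$, $b$ and $\gamma$. The method of Section 2.4 shows that this fails at $n=5$.

Take $n=5$ and $b=\frac1{14}$. As $\gamma\to\infty$, (2.5) tends to the rule $d$ with values $0,\frac17,\frac27$ at $x=3,4,5$. With $s=t^2$, the even parts of $(t-d(x))L_x(t)$ are

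$$e_3=s(1-s)^2,\qquad e_4=\tfrac17(-1+19s-11s^2-7s^3),\qquad e_5=\tfrac17(-2+15s+60s^2+7s^3).$$

Let $h$ take the values $\frac{21}5,-\frac{21}5,7$ at $x=3,4,5$, with $h(5-x)=-h(x)$. The derivative at $\eta=0$ of the risk $E_\theta(d(X)+\eta h(X)-t)^2$ is

$$-\tfrac18(42e_3-21e_4+7e_5)=-\tfrac18(1+9s^2+70s^3)\le-\tfrac18.$$

This derivative is continuous in the values of $d$, uniformly in $t$. For all large $\gamma$, a small step from $d_M$ in the direction $h$ therefore lowers the risk everywhere. So $\delta_M$ is then neither admissible nor Bayes.

## 4. Conclusion

Whenever ZD assert that the midpoint is Bayes, a suitable prior is a Beta distribution, a Beta distribution with two added atoms, or a contamination of $\pi_0$ by a mixture of $U_0$, $U_{1/3}$ and $U_1$. Admissibility then follows from uniqueness of the Bayes rule. The restriction $n\le4$ cannot be dropped for $\Gamma_5$. For $\Gamma_3$ with $n\ge5$, where ZD report only numerical evidence, we make no claim.
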